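\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}

\begin{document}

\title{From Simple Games Back to Constant Weight Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The dimension of a simple game is the least number of weighted games whose
intersection it is. Olsen, Kurz, and Molinero obtained games of high dimension
from a class of binary codes that contains the constant weight codes of
distance four. They asked whether the codes in this class can be larger than
constant weight codes. We prove that, for almost all lengths, they can be larger
by a factor of at most $1+o(1)$. The same holds for codes that correct any fixed
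number of errors and detect all unidirectional errors.

We then pass to arbitrary simple games and to the linear programming relaxation
of the dimension. For $n\ge2$ players this fractional dimension is at most
$\frac{2}{n+2}\binom{n}{\lfloor n/2\rfloor}$. For $n=2k$ the bound is attained
if and only if there is a $(k-1)$-$(2k,k,2)$ design, repeated blocks allowed. It
is attained asymptotically if and only if there are asymptotically perfect
twofold constant weight codes of weight $\lfloor n/2\rfloor$. We do not decide
whether such codes exist, and we do not determine the worst-case dimension
itself.
\end{abstract}

\section{Introduction}

A committee $N=\{1,\dots,n\}$ has to accept or reject a proposal. Its voting
rule is a \emph{simple game}, that is, a list of winning coalitions that is
closed under adding players. The most convenient rules are the \emph{weighted
games}, in which a coalition wins when its total weight reaches a quota. Every
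simple game is an intersection of weighted games, and its \emph{dimension} is
the number of weighted games needed \cite{TZ}.

Write $M_n=\binom{n}{\lfloor n/2\rfloor}$. Olsen, Kurz, and Molinero \cite{OKM}
turned every family $\mathcal C$ of nonempty coalitions satisfying
\begin{equation}\label{eq:okm}
 \bigl||x|-|x'|\bigr|<d(x,x')-2\qquad\text{for all distinct }x,x'\in\mathcal C,
\end{equation}
where $d$ is the Hamming distance, into a game of dimension $|\mathcal C|$.
Constant weight codes of distance four satisfy (\ref{eq:okm}) and give dimension
at least $M_n/n$. But (\ref{eq:okm}) also allows coalitions of many different
sizes, and a general simple game need not come from a code at all. This leaves
two questions, the first of which is posed in \cite{OKM}:
\begin{center}
Does it help to use codewords of different weights?

Does a game of high dimension have to contain a good code?
\end{center}

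The known bounds do not answer these questions. The largest constant weight code
of distance four has between $M_n/n$ and about $2M_n/n$ words, and its asymptotic
size is unknown. We therefore compare the objects directly, by converting one
into the other.

\subsection{Related Work}

Taylor and Zwicker \cite{TZ} bounded the dimension by the number of maximal
losing coalitions. The lower bound $M_n/n$ also appears, in the language of
linear inequalities, in work of Zuev and Trishin \cite{ZT}. Olsen \cite{Olsen}
bounded the dimension by the size of a covering code of radius one. His proof
uses that the maximal losing coalitions next to a fixed coalition can be handled
by one weighted game. Lemma~\ref{lem:weights} below extends this observation.

Lower bounds for particular games are obtained from losing coalitions that
cannot lose in the same weighted game. Kurz and Napel \cite{KN} used pairs of
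such coalitions for the Council of the European Union, and Kober and Weltge
\cite{KW} also used triples.

On the coding side, the classical bounds for constant weight codes are those of
Johnson \cite{Johnson} and of Graham and Sloane \cite{GS}. Condition
(\ref{eq:okm}) turns out to describe the codes that correct one error and detect
all unidirectional errors, as characterized by Bose and Rao \cite{BR}. Zhang and
Xia \cite{ZX} proved inequalities of LYM type for such codes. Leader and Long
\cite{LL} proved the bound $(2+o(1))M_n/n$ under a weaker condition than
(\ref{eq:okm}). Gunby, He, Narayanan, and Spiro \cite{GHNS} found the order of
magnitude of antichains with a fixed odd minimum distance. These results bound a
code by an explicit expression, and they leave a constant factor between
unrestricted and constant weight codes.

Our averaging arguments descend from Lubell's proof of Sperner's theorem
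\cite{Lubell} and from the Bassalygo--Elias inequality \cite{Bassalygo}.
Pendavingh and van der Pol \cite{PvdP} also used a direct comparison to get around
the unknown size of constant weight codes, in the enumeration of matroids.

\subsection{Our Contribution}

We answer the first question asymptotically. Let $B_1(n)$ be the largest size of
a family satisfying (\ref{eq:okm}), and let $A_1(n)$ be the largest size of a
code of weight $\lfloor n/2\rfloor$ and distance four. Theorem~\ref{thm:codes}
shows that
\[
 \sum_{n\le m}\left(\frac{B_1(n)}{A_1(n)}-1\right)=O\bigl(\sqrt{m\log m}\bigr).
\]
All terms are nonnegative, so $B_1(n)=(1+o(1))A_1(n)$ outside a set of lengths of
density zero. The theorem holds for every fixed number of errors. For these
lengths it also follows that no lower bound from pairs of losing coalitions, in
any game, is asymptotically better than the bound from constant weight codes.

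We treat the second question for the \emph{fractional dimension}, which is the
linear programming lower bound for the dimension. Theorem~\ref{thm:johnson}
bounds it by $2M_n/(n+2)$ for every simple game with $n\ge2$ players, and
characterizes the even $n$ for which the bound is attained. In particular, the
games of dimension $14$ and $132$ given in \cite{OKM} for $8$ and $12$ players
have the largest possible fractional dimension.

Theorem~\ref{thm:main} is a stability version. From any game whose fractional
dimension is a fraction $1-\delta$ of this bound, we extract a twofold constant
weight code of length $n-o(n)$ whose size is at least a fraction
$1-174\delta-o(1)$ of its packing bound. No structure is assumed of the game. The
upper bounds in both theorems concern the fractional dimension only.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:codes} proves a
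contraction lemma and compares the two kinds of codes.
Section~\ref{sec:johnson} constructs the weighted games that we need and bounds
the fractional dimension. Section~\ref{sec:main} combines these tools to extract
codes from games.

\section{Preliminaries}\label{sec:prelim}

We identify a bit vector with the set of its $1$-positions, and we write $x+j$
for $x\cup\{j\}$ and $x-i$ for $x\setminus\{i\}$. A \emph{maximal chain} is a
sequence $c_0\subset c_1\subset\dots\subset c_n=N$ with $|c_s|=s$. For a function
$\mu$ on $2^N$ we put
\[
 \langle\mu\rangle=\sum_{a\subseteq N}\frac{\mu(a)}{\binom{n}{|a|}}
 =\E\sum_{s=0}^n\mu(c_s),
\]
where the expectation is over a uniformly random maximal chain. For a family
$\mathcal B$ we write $\mu(\mathcal B)=\sum_{a\in\mathcal B}\mu(a)$.

\subsection{Error-Correcting Codes}

Let $A(n,2t+2,w)$ be the largest size of a code of length $n$, constant weight
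$w$, and minimum distance at least $2t+2$. Put
$A_t(n)=A(n,2t+2,\lfloor n/2\rfloor)$. For fixed $t\ge1$, the bounds of Graham and
Sloane \cite{GS} and of Johnson \cite{Johnson} give
\begin{equation}\label{eq:order}
 A_t(n)/M_n=\Theta(n^{-t}).
\end{equation}

An \emph{unrestricted $t$-code} is a family $\mathcal C\subseteq2^N$ with
$|x\setminus x'|\ge t+1$ for every ordered pair of distinct members. These are
the codes that correct $t$ errors and detect all unidirectional errors
\cite{BR}. Let $B_t(n)$ be their largest size. Clearly $B_t(n)\ge A_t(n)$. Since
\[
 d(x,x')-\bigl||x|-|x'|\bigr|=2\min\{|x\setminus x'|,\,|x'\setminus x|\},
\]
condition (\ref{eq:okm}) describes exactly the unrestricted $1$-codes.

A \emph{twofold code} of weight $w$ is a multiset of $w$-sets such that every
$(w-1)$-set is contained in at most two members and every $(w+1)$-set contains at
most two members. Members are always counted with multiplicity. Let $T(n)$ be the
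largest size of a twofold code of length $n$ and weight $\lfloor n/2\rfloor$.
Taking every word of an ordinary code twice shows that $T(n)\ge2A_1(n)$. We will
see that $T(n)\le4M_n/(n+2)$. We call a sequence of twofold codes
\emph{asymptotically perfect} if it meets this bound up to a factor $1-o(1)$.

A $(k-1)$-$(2k,k,2)$ \emph{design} is a multiset of $k$-subsets of a $2k$-set
that covers every $(k-1)$-set exactly twice.

\begin{example}\label{ex:design}
The triples
\[
 123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246
\]
form such a design for $k=3$. For $k=4$ and $k=6$ one can take two copies of the
Steiner systems $S(3,4,8)$ and $S(5,6,12)$.
\end{example}

\subsection{Simple Games and their Dimension}

A simple game $\Gamma$ divides the subsets of $N$ into winning and losing
coalitions so that $\emptyset$ loses, $N$ wins, and supersets of winning
coalitions win. The family of maximal losing coalitions is denoted by $L^M$. The
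game is weighted if there are weights $w_i\ge0$ and a quota $Q>0$ such that $x$
wins exactly when $\sum_{i\in x}w_i\ge Q$.

A family of losing coalitions of $\Gamma$ is \emph{compatible} if there is a
weighted game in which all its members lose and all winning coalitions of
$\Gamma$ win. The dimension of $\Gamma$ is thus the least number of compatible
families that cover $L^M$. Two losing coalitions are incompatible if exchanging a
player of one for a player of the other makes both of them win, because the
exchange preserves their total weight.

A function $y\colon2^N\to\mathbb R_{\ge0}$ is \emph{feasible} if it vanishes
outside $L^M$ and $y(\mathcal B)\le1$ for every compatible family $\mathcal B$.
The \emph{fractional dimension} of $\Gamma$ is the largest value of $y(L^M)$ for
feasible $y$. It is at most the dimension. We write $d_n^*$ for its maximum over
all simple games with $n$ players.

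The proof of \cite[Lemma 1]{OKM} shows that the complements of the members of a
family of nonempty sets satisfying (\ref{eq:okm}) are the maximal losing
coalitions of a game, and are pairwise incompatible in it. Hence
$B_1(n)\le d_n^*$.

\section{From Unrestricted Codes to Constant Weight Codes}\label{sec:codes}

The usual way to shorten a code is to keep the words that show one fixed pattern
on some of the coordinates. We keep the words that show any pattern from a fixed
\emph{chain} of patterns. Words of different weights then land in the same layer,
and the densities of the layers add up.

\subsection{A Contraction Lemma}

\begin{lemma}\label{lem:contract}
Let $\mu\colon2^N\to\mathbb R_{\ge0}$, and let $r,w\ge0$ be integers with
$r+w\le n$. There are sets $z_0\subset z_1\subset\dots\subset z_r\subseteq N$ with
$|z_s|=s$ such that the function
\[
 \mu'(x)=\sum_{s=0}^r\mu(x\cup z_s),\qquad x\subseteq N\setminus z_r,\quad|x|=w,
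\]
satisfies
\[
 \sum_x\mu'(x)\ \ge\ \binom{n-r}{w}\sum_{w\le|a|\le w+r}\frac{\mu(a)}{\binom n{|a|}}.
\]
\end{lemma}

\begin{proof}
Order the players uniformly at random, and let $z_s$ consist of the first $s$ of
them. Choose $x$ uniformly among the $w$-subsets of $N\setminus z_r$. By symmetry,
$x\cup z_s$ is a uniformly random $(w+s)$-subset of $N$. So the right-hand side
is the expectation of the left-hand side, and some order achieves at least this
value.
\end{proof}

This gives an inequality of LYM type whose right-hand side is the optimal density
of a constant weight code.

\begin{lemma}\label{lem:lym}
Let $\mathcal C$ be an unrestricted $t$-code of length $n$, and let $r,w\ge0$ be
integers with $r+w\le n$. Then
\[
 \sum_{\substack{a\in\mathcal C\\ w\le|a|\le w+r}}\frac1{\binom n{|a|}}
 \ \le\ \frac{A(n-r,2t+2,w)}{\binom{n-r}{w}}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:contract} to the indicator function of $\mathcal C$. Let
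$a=x\cup z_s$ and $a'=x'\cup z_{s'}$ be distinct codewords counted by $\mu'$,
where $s\le s'$. Since $z_s\subseteq z_{s'}$, we have
$x\setminus x'=a\setminus a'$, and this set has at least $t+1$ elements. As
$|x|=|x'|$, it follows that $d(x,x')\ge2t+2$. In particular $x\ne x'$. So $\mu'$
is the indicator function of a code of length $n-r$, weight $w$, and distance at
least $2t+2$.
\end{proof}

\subsection{Comparing the Optimal Codes}

For fixed $t$, put
\[
 h(n)=\Bigl\lceil\sqrt{(t+1)\,n\ln n}\,\Bigr\rceil,\qquad n'=n-2h(n).
\]
Call $a\subseteq N$ \emph{central} if
$\bigl||a|-\lfloor n/2\rfloor\bigr|\le h(n)$. Hoeffding's inequality and
$M_n\ge2^n/(n+1)$ show that the number of sets that are not central is at most
\begin{equation}\label{eq:tail}
 2^{n+1}e^{-2h(n)^2/n}=O\bigl(M_n\,n^{-2t-1}\bigr).
\end{equation}
We have $n'\sim n$, and $n'$ increases by at most one when $n$ increases by one.
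So $n'$ takes every sufficiently large value.

\begin{theorem}\label{thm:codes}
For every fixed $t\ge1$,
\begin{equation}\label{eq:sum}
 \sum_{n\le m}\left(\frac{B_t(n)}{A_t(n)}-1\right)=O\bigl(\sqrt{m\log m}\bigr).
\end{equation}
In particular, $B_t(n)/A_t(n)\to1$ outside a set of lengths of density zero.
Moreover, the sequences $n^tB_t(n)/M_n$ and $n^tA_t(n)/M_n$, taken over all $n$,
have the same lower limit and the same upper limit.
\end{theorem}

\begin{proof}
Let $\alpha(n)=A_t(n)/M_n$. Applying Lemma~\ref{lem:lym} with $r=1$ and
$w=\lfloor(n-1)/2\rfloor$ to an optimal code of weight $\lfloor n/2\rfloor$ gives
$\alpha(n)\le\alpha(n-1)$.

Next, let $n$ be large, and apply the lemma with $r=2h(n)$ and
$w=\lfloor n/2\rfloor-h(n)=\lfloor n'/2\rfloor$. It shows that an unrestricted
$t$-code has at most $M_n\alpha(n')$ central words. By (\ref{eq:tail}),
\begin{equation}\label{eq:sandwich}
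 \alpha(n)\le\frac{B_t(n)}{M_n}\le\alpha(n')+O(n^{-2t-1}).
\end{equation}
Together with the two properties of $n'$ above, this proves the statement about
lower and upper limits.

Now let $m$ be large and $H=2h(2m)$. For $m<n\le2m$, monotonicity of $\alpha$,
(\ref{eq:order}), and (\ref{eq:sandwich}) give
\[
 \frac{B_t(n)}{A_t(n)}-1\le Cm^t\bigl(\alpha(n-H)-\alpha(n)\bigr)+Cm^{-t-1},
\]
where $C$ depends only on $t$. The differences telescope:
\[
 \sum_{m<n\le2m}\bigl(\alpha(n-H)-\alpha(n)\bigr)\le H\alpha(m-H)=O(Hm^{-t}).
\]
So the lengths in $(m,2m]$ contribute $O(\sqrt{m\log m})$. Summing over dyadic
intervals proves (\ref{eq:sum}).

All terms of (\ref{eq:sum}) are nonnegative. Hence only $o(m)$ lengths $n\le m$
have $B_t(n)/A_t(n)>1+n^{-1/4}$.
\end{proof}

\section{A Johnson Bound for Simple Games}\label{sec:johnson}

We now consider an arbitrary simple game $\Gamma$. Let $\Up(u)$ be the family of
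losing coalitions of the form $u+j$ with $j\notin u$. Let $\Down(v)$ be the family
of losing coalitions of the form $v-i$ with $i\in v$.

\subsection{Three Weighted Games}

\begin{lemma}\label{lem:weights}
The following families are compatible:
\begin{enumerate}
\item[(a)] $\bigcup_s\Up(c_s)$, for every maximal chain;
\item[(b)] $\bigcup_s\Down(c_s)$, for every maximal chain;
\item[(c)] $\Down(v)\cup\Up(v-p)$, if $v$ wins and $v-p$ loses. If $v-q$ also
loses, where $q\ne p$, then $\Up(v-p-q)$ can be added to this family.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we give a weighted game whose losing coalitions include the stated
family and all lose in $\Gamma$. For (a) and (b), relabel the players so that
$c_s=\{1,\dots,s\}$, and let $c_k$ be the last losing member of the chain.

(a) Take the quota $Q=2^{k+1}$ and the weights $w_i=2^{i-1}$ for $i\le k$. Let
$j>k$. If $\{j\}$ wins in $\Gamma$, put $w_j=Q$. Otherwise let $e(j)$ be the
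largest $s\le k$ for which $c_s+j$ loses, and put $w_j=Q-2^{e(j)}$.

All subsets of $c_k$ stay below the quota, and any two players outside $c_k$
reach it. For $s\le k$, a subset of $c_k$ has weight less than $2^s$ exactly when
it lies in $c_s$. So the losing coalitions of the weighted game are the subsets of
$c_k$ and the subsets of the sets $c_{e(j)}+j$, as required.

(b) Let $I$ be the set of $i\in c_{k+1}$ for which $c_{k+1}-i$ loses. It contains
$k+1$. For $i\in I$, let $e(i)\ge k+1$ be the largest $s$ for which $c_s-i$ loses.
With $K=n+1$, put $w_i=K^{2e(i)+1}$ for $i\in I$ and $w_j=K^{2j}$ for $j>k+1$.
The other weights are zero, and the quota is $\sum_{i\in I}w_i$. A coalition $x$
loses in this game exactly when
\[
 \sum_{j\in x,\ j>k+1}K^{2j}<\sum_{i\in I\setminus x}K^{2e(i)+1}.
\]
Each side has fewer than $K$ terms, and no exponent occurs on both sides. So the
largest exponent decides, and $x$ loses exactly when $x\subseteq c_{e(i)}-i$ for
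some $i\in I$. This covers all subsets of $c_k$. It also covers every losing
$c_s-i$ with $s>k$, since then $i\in I$ and $s\le e(i)$.

(c) Let $I=\{i\in v: v-i\text{ loses}\}$. Put $w_p=10n$ and, if $q$ is given,
$w_q=n$. The other players of $I$ get weight $1$, and the rest of $v$ gets weight
$0$. The quota is $Q=\sum_{i\in I}w_i$, so $10n\le Q\le12n$. For $j\notin v$ put
\[
 w_j=\begin{cases}
 10n-1&\text{if $v-p+j$ loses},\\
 11n-1&\text{if $q$ is given, $v-p+j$ wins, and $v-p-q+j$ loses},\\
 Q&\text{otherwise}.
 \end{cases}
\]
Any two players outside $v$ reach the quota. A subset of $v$ loses exactly when it
misses a player of $I$. Finally, let $x\setminus v=\{j\}$. In the first case $x$
loses exactly when $p\notin x$. In the second case it loses exactly when
$p,q\notin x$. In the third case it wins.
\end{proof}

\begin{corollary}\label{cor:pairs}
The largest number of pairwise incompatible losing coalitions in a simple game
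with $n$ players is $B_1(n)$. Outside a set of $n$ of density zero, it is
$(1+o(1))A_1(n)$.
\end{corollary}

\begin{proof}
Let $a,a'$ be distinct losing coalitions with $|a\setminus a'|\le1$. If one
contains the other, they are compatible: take quota $1$, weight $0$ on the larger
coalition, and weight $1$ elsewhere. Otherwise choose $j\in a'\setminus a$. Then
$a\in\Up(a\cap a')$, $a'\in\Up(a'-j)$, and $a\cap a'\subseteq a'-j$, so they are
compatible by Lemma~\ref{lem:weights}(a).

Hence pairwise incompatible coalitions form an unrestricted $1$-code. The
construction of \cite{OKM} attains $B_1(n)$, and Theorem~\ref{thm:codes} gives the
last claim.
\end{proof}

\subsection{The Bound and its Equality Case}

\begin{lemma}\label{lem:twofold}
For $n\ge2$ we have $d_n^*\ge T(n)/2$.
\end{lemma}

\begin{proof}
Take a twofold code of weight $w=\lfloor n/2\rfloor$, with multiplicities $\mu$.
Let its members and all coalitions of size less than $w$ lose, and let all other
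coalitions win. The members are maximal losing. We show that $\mu/2$ is feasible.

Let $a,a'$ be members with $b=|a\setminus a'|\ge2$. Consider the $b^2$ pairs
$(i,j)$ with $i\in a\setminus a'$ and $j\in a'\setminus a$. The pairs for which
$a-i+j$ is a member form a matching. Indeed, two such pairs with the same $i$
would give three members containing $a-i$, and two with the same $j$ would give
three members inside $a+j$. Likewise, the pairs for which $a'+i-j$ is a member
form a matching.

Suppose that these two matchings cover all pairs. Then $b=2$, and they are
complementary perfect matchings. Let the first be $\{(i,j),(i',j')\}$. The second
contains $(i',j)$, so $a'+i'-j=a-i+j'$ is a member. Then $(i,j')$ lies in the first
matching too, a contradiction. So some exchange makes both coalitions win, and
$a,a'$ are incompatible.

Distinct members in a compatible family therefore have distance two. A family of
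$w$-sets at pairwise distance two has a common $(w-1)$-subset or lies in a common
$(w+1)$-set. In both cases its total multiplicity is at most two.
\end{proof}

For a feasible $y$ we use, from now on, the notation
\[
 f(u)=y(\Up(u)),\qquad g(v)=y(\Down(v)).
\]
If $f(u)>0$, then $u$ loses. If $g(v)>0$, then $v$ wins, because $y$ is supported
on maximal losing coalitions. By Lemma~\ref{lem:weights}, every maximal chain
satisfies
\begin{equation}\label{eq:FG}
 F:=\sum_sf(c_s)\le1,\qquad G:=\sum_sg(c_s)\le1.
\end{equation}
If $y(\emptyset)=0$, counting the lower and upper neighbors of each coalition
gives
\begin{equation}\label{eq:means}
 \langle f\rangle=\sum_a y(a)\frac{n-|a|+1}{\binom n{|a|}},\qquad
 \langle g\rangle=\sum_a y(a)\frac{|a|+1}{\binom n{|a|}}.
\end{equation}

Call two coalitions \emph{adjacent} if they have the same size and distance two.
Let $a,a'\in L^M$ be adjacent. The families $\Up(a\cap a')$ and $\Down(a\cup a')$
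have exactly $a$ and $a'$ in common, and their union is compatible by
Lemma~\ref{lem:weights}(c). Therefore
\begin{equation}\label{eq:pair}
 0\le1-y(a)-y(a')\le\bigl(1-f(a\cap a')\bigr)+\bigl(1-g(a\cup a')\bigr).
\end{equation}

\begin{theorem}\label{thm:johnson}
For all $n\ge2$,
\[
 \frac{T(n)}2\le d_n^*\le\frac{2M_n}{n+2}.
\]
For $n=2k$, we have $d_n^*=2M_n/(n+2)$ if and only if a $(k-1)$-$(2k,k,2)$ design
exists, repeated blocks allowed.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:twofold}. If $\emptyset$ is maximal losing, the
fractional dimension is $1$. This is at most $2M_n/(n+2)$, with equality only for
$n=2$, where the design exists. So assume $y(\emptyset)=0$. Adding the two
identities in (\ref{eq:means}) and using (\ref{eq:FG}) gives
\begin{equation}\label{eq:lymy}
 \langle y\rangle\le\frac2{n+2}.
\end{equation}
The upper bound follows, since $y(L^M)\le M_n\langle y\rangle$.

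Suppose that equality holds and $n=2k$. Then $y$ is supported on $k$-sets, and
$F=G=1$ on every chain. So $f=1$ on all $(k-1)$-sets and $g=1$ on all
$(k+1)$-sets. By (\ref{eq:pair}), adjacent members of the support satisfy
$y(a)+y(a')=1$. Thus each $(k-1)$-set lies either in exactly one member of the
support, of value $1$, or in exactly two, whose values add up to $1$. Take $a$
twice if $y(a)>1/2$, and once if $y(a)=1/2$. This gives the design.

Conversely, take such a design. Count the blocks through each $(k-1)$-set, and
count the blocks inside each $(k+1)$-set. The two lists of counts have the same
length and the same sum. They also have the same sum of squares, because two
adjacent blocks have exactly one common lower neighbor and one common upper
neighbor. The first list is constantly $2$, so the second is too. The design is
therefore a twofold code. Its size is $\frac2k\binom{2k}{k-1}=4M_n/(n+2)$, and
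Lemma~\ref{lem:twofold} applies.
\end{proof}

\begin{corollary}
We have $d_6^*=5$, $d_8^*=B_1(8)=14$, and $d_{12}^*=B_1(12)=132$. Also $B_1(6)=4$,
so for six players the codes satisfying (\ref{eq:okm}) do not give the largest
dimension.
\end{corollary}

\begin{proof}
Use Example~\ref{ex:design}, and note that the two Steiner systems are codes of
distance four with $14$ and $132$ words. If $B_1(6)=5$, then equality would hold
in Theorem~\ref{thm:johnson} for a function $y$ with values in $\{0,1\}$. Its
support would be a Steiner triple system on six points, which does not exist. The
triples $123,145,246,356$ show that $B_1(6)\ge4$.
\end{proof}

\section{From Simple Games to Codes}\label{sec:main}

A game that nearly attains the bound of Theorem~\ref{thm:johnson} may have its
maximal losing coalitions in many layers, and $y$ may take many different values.
The contraction lemma will take care of the layers. Before we can apply it, we
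have to round $y$ to a multiset. The next two lemmas show that this loses little.

We use $h(n)$, $n'$, and central sets as in Section~\ref{sec:codes}, with $t=1$.
In both lemmas, $y$ is a feasible function supported on central sets, and
\[
 \varepsilon=1-\frac{n+2}{2}\langle y\rangle.
\]
By (\ref{eq:lymy}) and (\ref{eq:means}), we have $0\le\varepsilon\le1$ and
\begin{equation}\label{eq:eps}
 \E F=\langle f\rangle=1-\varepsilon+o(1),\qquad
 \E G=\langle g\rangle=1-\varepsilon+o(1).
\end{equation}
All $o(1)$ terms are for $n\to\infty$, uniformly in $\Gamma$ and $y$.

The first lemma says that, for small $\varepsilon$, the sum $F$ usually comes from
a single member of the chain.

\begin{lemma}\label{lem:peak}
Let $\lambda=\max_sf(c_s)$ for a uniformly random maximal chain. Then
\[
 \E(1-\lambda)\le4\varepsilon+o(1).
\]
\end{lemma}

\begin{proof}
Let $c_\tau$ be the last losing member of the chain. For $0<s<n$, let $c_s'$ be the
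set other than $c_s$ that lies strictly between $c_{s-1}$ and $c_{s+1}$. For each
fixed $s$, replacing $c_s$ by $c_s'$ preserves the uniform distribution on chains.
We write $[\cdot]$ for the indicator of an event, and define
\[
 S=f(c_\tau)+g(c_{\tau+1}),\qquad Z=\sum_{s\le\tau-2}f(c_s),
\]
\[
 X=\sum_sf(c_s)[c_s'\text{ wins}],\qquad Y=\sum_sg(c_s)[c_s'\text{ loses}].
\]
For large $n$, the terms with $s$ close to $0$ or $n$ vanish.
Lemma~\ref{lem:weights}(c) gives $S\le1$.

\medskip\noindent\emph{Step 1: the means of $X$ and $Y$.}
Replacing $c_s$ by $c_s'$ in the $s$-th term gives
\[
 \E X=\E\sum_sf(c_s')[c_s\text{ wins}].
\]
In a nonzero term, $c_s'$ loses and $c_s$ wins. Since $c_{s-1}\subset c_s'$, this
forces $s=\tau+1$. So there is at most one such term. For it we have $f(c_s)=0$,
and (\ref{eq:FG}) for the modified chain gives $F+f(c_s')\le1$. Hence
$\E X\le\E(1-F)$.

In the same way, $\E Y=\E\sum_sg(c_s')[c_s\text{ loses}]$. A nonzero term has
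$s=\tau$ and is at most $1-G$. By (\ref{eq:eps}),
\begin{equation}\label{eq:XY}
 \E X\le\varepsilon+o(1),\qquad\E Y\le\varepsilon+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the means of $S$ and $Z$.}
Put $\pi(a)=\frac{n+2}{2}\,y(a)/\binom n{|a|}$, so that
$\sum_a\pi(a)=1-\varepsilon$. Given $a$, choose $i\in a$ and distinct
$j,j'\notin a$ uniformly at random. Let
\[
 \beta=\sum_a\pi(a)\Pr(a-i+j\text{ loses}),\qquad
 \gamma=\sum_a\pi(a)\Pr(a-i+j+j'\text{ loses}).
\]
We expand $f$ and $g$ as sums over $a$. As in (\ref{eq:means}), $y(a)$ times the
probability that the chain passes through a lower neighbor of $a$ is
$(1+o(1))\pi(a)$. The same holds for upper neighbors.

Given that $c_s$ is a lower neighbor of $a$, the pair $(c_{s+1},c_{s+2})$ is
distributed as
\[
 (a-i+j,\ a-i+j+j'),
\]
up to an error of $O(1/n)$ in total variation. The error is the chance that the
chain adds $i$ again. Given that $c_s$ is an upper neighbor of $a$, the pair
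$(c_{s-1},c_s')$ has this same distribution, again up to $O(1/n)$. Consequently,
\begin{align*}
 \E f(c_\tau)&=\E\sum_sf(c_s)[c_{s+1}\text{ wins}]=1-\varepsilon-\beta+o(1),\\
 \E g(c_{\tau+1})&=\E\sum_sg(c_s)[c_{s-1}\text{ loses}]=\beta+o(1),\\
 \E Z&=\E\sum_sf(c_s)[c_{s+2}\text{ loses}]=\gamma+o(1),\\
 \E Y&=\gamma+o(1).
\end{align*}
With (\ref{eq:XY}) we obtain
\begin{equation}\label{eq:SZ}
 \E(1-S)=\varepsilon+o(1),\qquad\E Z\le\varepsilon+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: an inequality for each chain.}
Let $R=\sum_{0<s<n}\bigl(y(c_s)+y(c_s')\bigr)$. Its mean is
$2\langle y\rangle=o(1)$. We claim that
\begin{equation}\label{eq:pointwise}
 1-\lambda\le(1-F)+(1-S)+X+Z+R.
\end{equation}
All five terms on the right are nonnegative. If $\tau=0$, then $F=0$ and the claim
is clear. Otherwise
\[
 F=Z+f(c_{\tau-1})+f(c_\tau).
\]

If $c_\tau'$ wins, then $f(c_\tau)\le X$. Hence $\lambda\ge f(c_{\tau-1})\ge F-X-Z$,
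which implies (\ref{eq:pointwise}).

If $c_\tau'$ loses, apply Lemma~\ref{lem:weights}(c) with $v=c_{\tau+1}$,
$v-p=c_\tau$, and $v-q=c_\tau'$. It shows that the union of $\Up(c_{\tau-1})$,
$\Up(c_\tau)$, and $\Down(c_{\tau+1})$ is compatible. Only $c_\tau$ and $c_\tau'$
belong to more than one of these families, and each belongs to two. So
\[
 f(c_{\tau-1})+f(c_\tau)+g(c_{\tau+1})\le1+R.
\]
Thus $g(c_{\tau+1})\le(1-F)+Z+R$. Since
$\lambda\ge f(c_\tau)=S-g(c_{\tau+1})$, we again get (\ref{eq:pointwise}).

The lemma follows by taking expectations in (\ref{eq:pointwise}) and using
(\ref{eq:eps}), (\ref{eq:XY}), and (\ref{eq:SZ}).
\end{proof}

\begin{lemma}\label{lem:round}
There is a function $\mu\colon2^N\to\{0,1,2\}$, vanishing wherever $y$ does, such
that $\mu(\mathcal B)\le2$ for every compatible family $\mathcal B$ and
\[
 \langle\mu\rangle\ge\bigl(1-174\varepsilon-o(1)\bigr)\frac4n.
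\]
\end{lemma}

\begin{proof}
We first show that adjacent coalitions tend to have values adding up to $1$. Put
\[
 \Delta(u)=\sum y(a)\,y(a')\bigl(1-y(a)-y(a')\bigr)\ge0,
\]
where the sum is over ordered pairs of distinct $a,a'\in\Up(u)$.

Since $\lambda^2\ge1-2(1-\lambda)$, Lemma~\ref{lem:peak} gives
$\langle f^2\rangle\ge1-8\varepsilon-o(1)$. Expand $\langle f^2\rangle$ and
$\langle g^2\rangle$ as quadratic forms in $y$. An ordered adjacent pair of
$k$-sets has coefficient $1/\binom n{k-1}$ in the first form and $1/\binom n{k+1}$
in the second. The diagonal coefficients are those in (\ref{eq:means}). On central
sets, corresponding coefficients have ratio $1+o(1)$. Hence
$\langle g^2\rangle=\langle f^2\rangle+o(1)$, and (\ref{eq:eps}) yields
\[
 \langle f-f^2\rangle\le7\varepsilon+o(1),\qquad
 \langle g-g^2\rangle\le7\varepsilon+o(1).
\]
Now apply (\ref{eq:pair}) to each term of $\Delta$. Group the resulting $f$-terms
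by $a\cap a'$ and the $g$-terms by $a\cup a'$. As $f,g\le1$, we get
\begin{equation}\label{eq:Delta}
 \langle\Delta\rangle\le\langle f^2(1-f)\rangle+(1+o(1))\langle g^2(1-g)\rangle
 \le14\varepsilon+o(1).
\end{equation}

We now round. Choose $\theta$ uniformly in $(1/3,1/2)$, and put
\[
 \mu(a)=[y(a)>\theta]+[y(a)\ge1-\theta].
\]
A compatible family has $y$-value at most $1$. So it cannot have three members of
value greater than $\theta$. Nor can it have one member of value at least
$1-\theta$ and another of value greater than $\theta$. Hence
$\mu(\mathcal B)\le2$ for every compatible $\mathcal B$ and every $\theta$.

The mean of $\mu(a)$ is $\varphi(y(a))$, where $\varphi(\xi)$ equals $0$ on
$[0,1/3]$, $6\xi-2$ on $[1/3,2/3]$, and $2$ on $[2/3,1]$. This function has
Lipschitz constant $6$ and satisfies $\varphi(\xi)+\varphi(1-\xi)=2$. We claim
that, for every $u$,
\begin{equation}\label{eq:Phi}
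 \Phi(u):=\frac12\sum_{a\in\Up(u)}\varphi(y(a))
 \ \ge\ 1-9\Delta(u)-12\bigl(1-f(u)\bigr).
\end{equation}

Let $y_1\ge y_2$ be the two largest values of $y$ on $\Up(u)$, taking missing
values to be $0$. If $y_1\ge2/3$, then $\Phi(u)\ge1$ and the claim holds.
Otherwise put $\rho=1-y_1-y_2\in[0,1]$. Then
$\varphi(y_2)\ge2-\varphi(y_1)-6\rho$, so $\Phi(u)\ge1-3\rho$. Moreover,
\[
 \Delta(u)\ge\rho\Bigl(f(u)^2-\sum_{a\in\Up(u)}y(a)^2\Bigr)
 \ge\rho\,f(u)\Bigl(f(u)-\frac23\Bigr)
 \ge\frac\rho3-\frac43\bigl(1-f(u)\bigr).
\]
The last step uses $\xi(\xi-\frac23)\ge\frac13-\frac43(1-\xi)$ and $\rho\le1$. This
proves (\ref{eq:Phi}).

On each maximal chain, apply (\ref{eq:Phi}) to a member on which $f$ is largest.
Since $\Phi$ and $\Delta$ are nonnegative, (\ref{eq:Delta}) and
Lemma~\ref{lem:peak} give
\[
 \langle\Phi\rangle\ge1-9\langle\Delta\rangle-12\,\E(1-\lambda)
 \ge1-174\varepsilon-o(1).
\]
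As in (\ref{eq:means}),
$\langle\Phi\rangle=(1+o(1))\frac n4\,\E_\theta\langle\mu\rangle$. So some value of
$\theta$ gives the required function.
\end{proof}

We can now compare games with codes. Define the relative gaps to the packing bound
by
\[
 d_n^*=(1-\delta_n)\frac{2M_n}{n+2},\qquad T(n)=(1-\eta_n)\frac{4M_n}{n+2}.
\]

\begin{theorem}\label{thm:main}
Let $n'=n-2\lceil\sqrt{2n\ln n}\,\rceil$. As $n\to\infty$,
\[
 0\le\delta_n\le\eta_n\qquad\text{and}\qquad\eta_{n'}\le174\,\delta_n+o(1).
\]
In particular, $d_n^*\sim2M_n/n$ if and only if $T(n)\sim4M_n/n$. The first
relation holds along some infinite sequence of lengths if and only if the second
does.
\end{theorem}

\begin{proof}
The first pair of inequalities is Theorem~\ref{thm:johnson}. For the other bound,
take a game and a feasible function of total value $d_n^*$. Set the function to
zero on all sets that are not central. Its values are at most $1$, so by
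(\ref{eq:tail}) this removes only $o(M_n/n)$ from the total. The resulting function
$y$ is feasible and has $\varepsilon\le\delta_n+o(1)$. Let $\mu$ be given by
Lemma~\ref{lem:round}.

Apply Lemma~\ref{lem:contract} to $\mu$, with $r=n-n'$ and $w=\lfloor n'/2\rfloor$.
Regard $\mu'$ as a multiset of $w$-subsets of $N\setminus z_r$. Its size is at
least
\[
 M_{n'}\langle\mu\rangle\ge\bigl(1-174\delta_n-o(1)\bigr)\frac{4M_{n'}}{n'+2}.
\]

It remains to check that $\mu'$ is a twofold code. Let $u$ be a $(w-1)$-subset of
$N\setminus z_r$. The number of members containing $u$ is at most
\[
 \sum_{s=0}^r\mu\bigl(\Up(u\cup z_s)\bigr).
\]
The sets $u\cup z_s$ lie on a common maximal chain. So the families in this sum
are disjoint, and their union is compatible by Lemma~\ref{lem:weights}(a). The sum
is therefore at most $2$. In the same way, Lemma~\ref{lem:weights}(b) shows that a
$(w+1)$-subset $v$ of $N\setminus z_r$ contains at most
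$\sum_s\mu(\Down(v\cup z_s))\le2$ members.

The final statements follow because $n'$ tends to infinity and takes every
sufficiently large value.
\end{proof}

\section{Conclusion}

For almost all lengths, the codes of Olsen, Kurz, and Molinero are asymptotically
no larger than constant weight codes. Neither is any family of pairwise
incompatible losing coalitions. For the fractional dimension, the link between
games and codes runs in both directions: arbitrary simple games approach the
packing bound exactly when twofold constant weight codes do.

Several questions remain. We do not know whether $B_1(n)>A_1(n)$ holds for any
single $n$, or whether the exceptional lengths in Theorem~\ref{thm:codes} really
occur. We made no attempt to optimize the constant $174$, and it would be
interesting to know whether it can be replaced by $1$. Finally, we have not proved
an analogue of Theorem~\ref{thm:main} for the dimension itself. That would require
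control of the loss in passing from fractional to integral covers.

\end{document}
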